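# DP-AdamUP: Adam's Moments Need No Noise (If You Perturb the Update Instead)

Claude

*Autonomous unpublished manuscript*

## Abstract

Private versions of Adam compute their moments from noisy gradients, and DP-AdamBC subtracts the resulting bias from the second moment. The moments, however, are never published. We ask whether they need any noise, and show that they do not. For $\beta_1\le\beta_2$ and stability constant $\gamma$, the map from Adam's entire gradient sequence to its entire update sequence is $\gamma^{-1/2}$-Lipschitz, as if the denominator were frozen at its smallest value. One can therefore run noise-free Adam on clipped gradients and add noise only to its steps. The resulting optimizer, DP-AdamUP, has exactly Adam's expected update and, for any fixed batch schedule, the privacy guarantee of DP-SGD. Its full-batch noise level is asymptotically optimal, including the constant. The result extends to full-matrix preconditioners, and to Poisson sampling with an explicit overhead.

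## 1 Introduction

Adam (Kingma and Ba 2015) divides a moving average of gradients by the root of a moving average of their squares. Under Differential Privacy (DP), it is usually fed the clipped, noisy gradients of DP-SGD (Abadi et al. 2016). Tang, Shpilevskiy and Lécuyer (2024) observed that the noise variance $\Phi$ then swamps the denominator. Their optimizer, DP-AdamBC, subtracts $\Phi$ in order to recover the behavior of non-private Adam.

Subtraction removes the mean of the noise's contribution but leaves its fluctuations. In their Table 2, the median noise-free second moment is about $4\times10^{-13}$, while the median corrected estimate sits at the floor $3\times10^{-10}$. The same table reports, as a diagnostic, an update whose denominator has no noise at all. This suggests a question: **can a private optimizer use the noise-free moments, provided it keeps them secret?**

The difficulty is that a noise-free state remembers. A record used once changes every later update, through both the numerator and the denominator, and the usual post-processing argument does not apply. We show that these changes together are no larger than the record's one-step effect on SGD with Adam's largest step size.

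Our contributions are as follows.

1. We show that no correction of Gaussian-noised moments gives an unbiased Adam update, and that in high dimension no private algorithm can estimate Adam's second moment (§3).
2. We prove a sharp Lipschitz inequality for Adam. It yields DP-AdamUP, which is unbiased at no additional privacy cost, for arbitrary losses and with all iterates published. We also prove that its noise is optimal and analyze Poisson sampling (§4).
3. We extend the inequality to matrix preconditioners, and give a variant in which a secret preconditioner also governs clipping (§5).

Proofs are in the appendices.

## 2 Adam as a Map Between Sequences

For $g=(g_1,\dots,g_T)$ with $g_t\in\mathbb R^d$, let $m_0=v_0=0$ and define, coordinatewise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad A_t(g)=\frac{m_t}{\sqrt{v_t+\gamma}}.\tag{1}$$

Adam's step is $-\eta_tA_t(g)$, with the initialization corrections folded into the public step size $\eta_t$. We place $\gamma>0$ under the root, as in Appendix F of Tang et al. Throughout, $0\le\beta_1\le\beta_2<1$, which includes the default $(0.9,\,0.999)$. Sequences carry the norm $\|g\|^2=\sum_t\|g_t\|_2^2$.

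There are $N$ records. Per-example gradients are clipped to norm $C$, and $\bar g_t$ is their sum over batch $t$ divided by a public number $B$. For a noise multiplier $\sigma$, put $\Phi=(\sigma C/B)^2$. Two datasets are neighbors if one is obtained from the other by replacing a record with one whose gradient is always zero.

Call two distributions *$\mu$-close* if, at every significance level, testing between them is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. An algorithm is $\mu$-GDP if its output distributions on neighbors are $\mu$-close. We use two facts from Dong, Roth and Su (2022). The outputs of a $\mu$-GDP algorithm on datasets $k$ neighbor steps apart are $k\mu$-close. Also, $\mu$-close distributions have KL divergence at most $\mu^2/2$.

## 3 Privatized Moments Cannot Retrieve Adam

### 3.1 No correction makes the update unbiased

Before its floor is applied, DP-AdamBC is unbiased for the second moment. No refinement of the correction is unbiased for the update.

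**Proposition 1.** *Let $Y=p(g)+z$, where $p$ is a polynomial map and $z$ is a nondegenerate Gaussian vector whose law does not depend on $g$. For each $t\ge1$, no finite-variance estimator $F$ satisfies $\mathbb E F(Y)=A_t(g)$ for all $g$ in a neighborhood of zero.*

This covers gradients with independent or correlated noise, as well as separately noised squared gradients.

### 3.2 In high dimension, the second moment cannot be released

A different release mechanism does not solve the problem either. Let $\xi$ be uniform on $\{\pm1\}^d$, and give all $N$ records the constant gradient

$$x_i=(2+\xi_i)\,C/(3\sqrt d).\tag{2}$$

With full batches, Adam's second moment converges to $x^2$.

**Proposition 2.** *Let $w\in\mathbb R^d$ be the output of any $\mu$-GDP algorithm on this dataset. The expected fraction of coordinates with $w_i/x_i^2\in(1/3,\,3)$ is at most $\frac12+\frac{N\mu}{2\sqrt d}$.*

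When $d\gg N^2\mu^2$, this is essentially what a fixed guess achieves. An optimizer that uses the true second moment in this regime must do so without revealing it.

## 4 DP-Adam with Update Perturbation (DP-AdamUP)

> **Algorithm 1: DP-AdamUP**
>
> **Input:** public $\theta_0$, step sizes $\eta_t$, and $B,C,\sigma,\beta_1,\beta_2,\gamma$.
>
> For $t=1,\dots,T$:
> 1. Compute the clipped batch gradient $\bar g_t$ at $\theta_{t-1}$.
> 2. Update $m_t$ and $v_t$ from $\bar g_t$ by (1), without noise.
> 3. Draw $z_t\sim\mathcal N(0,\Phi I)$ and set $\tilde\Delta_t=m_t/\sqrt{v_t+\gamma}+z_t/\sqrt\gamma$.
> 4. Set $\theta_t=\theta_{t-1}-\eta_t\tilde\Delta_t$.
>
> **Output:** all updates and iterates. The moments stay secret.

The noise is added after the division, so its scale is public. By construction,

$$\mathbb E[\tilde\Delta_t\mid\bar g_1,\dots,\bar g_t]=A_t(\bar g)$$

at every step and every noise level, with no stationarity assumption. In particular, on a constant gradient $g$ the expected update tends to $g/\sqrt{g^2+\gamma}$. This is sign descent on every coordinate with $g_i^2\gg\gamma$, however large $\Phi$ is.

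**Privacy analysis.** Privacy rests on a deterministic inequality, which is our main result.

**Theorem 1 (Adam is non-expansive).** *For all $T$, $d$ and sequences $g,g'$,*

$$\gamma\sum_{t=1}^T\|A_t(g)-A_t(g')\|_2^2\ \le\ \sum_{t=1}^T\|g_t-g'_t\|_2^2 .$$

*The same holds if $v_t$ is replaced by $v_t/(1-\beta_2^t)$ in the denominator of (1).*

The constant is sharp: take $g'=0$, a constant sequence $g\to0$, and $T\to\infty$. The proof identifies the derivative of Adam's update with an averaged residual of a ridge regression, in which the perturbation is regressed on the gradients.

**Theorem 2 (Privacy of DP-AdamUP).** *Suppose the batches are chosen independently of the data and of the noise, and each record appears in at most $k$ of them. Then, for arbitrary losses, DP-AdamUP is $(\sqrt k/\sigma)$-GDP.*

This is exactly the guarantee of DP-SGD with noise multiplier $\sigma$ on a fixed batch schedule. It includes full-batch training, the setting in which Kunstner et al. (2023) found Adam to be close to sign descent.

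**Consistency of DP-AdamUP.** Unbiasedness concerns the gradients met along the private trajectory. Theorem 1 also controls the distance to the non-private trajectory.

**Proposition 3.** *Use full batches ($B=N$) and a constant step size $\eta$. Put $\mu=\sqrt T/\sigma$ and $\tau=\eta T/\sqrt\gamma$. Suppose the mean clipped gradient $G$ satisfies $\|G(\theta)-G(\theta')\|_2\le\|H(\theta-\theta')\|_2$ for a fixed matrix $H$. Let $\theta_t^*$ be the iterates of Algorithm 1 without noise. For every fixed unit vector $u$,*

$$\big(\mathbb E\langle u,\theta_T-\theta_T^*\rangle^2\big)^{1/2}\le\frac{\tau C}{N\mu}\Big(1+\sqrt2\,\tau\|H\|_F\,e^{\tau^2\|H\|_{\rm op}^2}\Big).$$

On instance (2), take $\gamma=C^2/(9d)$ and $H=0$. For large $T$, Adam travels a distance of order $\eta T\sqrt d$, and the bound is $3\eta T\sqrt d/(N\mu)$. The error in each fixed direction is thus an $O(1/(N\mu))$ fraction of the distance traveled. This holds in every dimension, including those in which Proposition 2 rules out estimating the preconditioner.

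**The numerical stability constant.** The constant $\gamma$ now sets the noise level, and the sum of the $T$ updates carries noise of variance $T\Phi/\gamma$ per coordinate. No unbiased method can do better in the worst case.

**Proposition 4 (Optimal noise).** *Fix $B=N$, $C$, $\gamma$, $\beta_1$, $\beta_2$ and $\mu$, and put $\sigma=\sqrt T/\mu$. Suppose a $\mu$-GDP algorithm outputs $Y$ with $\mathbb EY=\sum_tA_t(\bar g)$ on every dataset of linear losses, where $\bar g$ is the full-batch gradient sequence. Then on some such dataset,*

$$\frac1d\sum_i\operatorname{Var}(Y_i)\ge(1-o(1))\frac{T\Phi}{\gamma}\qquad\text{as }T,d\to\infty.$$

**Poisson sampling.** Now let each record join each batch independently with probability $q$. The DP-SGD accountant cannot be reused unchanged, because the secret second moment can turn rare large gradients into a persistent signal.

**Proposition 5.** *For every fixed $\sigma$, there is a sequence of one-dimensional Poisson-sampled instances on which the total variation distance between neighboring transcripts tends to $0$ for DP-SGD and to $1$ for DP-AdamUP.*

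Capping the entries of per-example gradients restores amplification.

**Theorem 3.** *Suppose DP-SGD with parameters $(q,\sigma,T)$, publishing all iterates, is $(\epsilon,\delta)$-DP for all losses. Suppose the clipped per-example gradients also satisfy $\|x\|_\infty\le\kappa B\sqrt\gamma$. For $\delta_0\in(0,1)$, put $\Lambda=\ln\frac{T+1}{\delta_0}$ and*

$$\nu=\frac{2\kappa}{\sigma}\sqrt{(2qT+\Lambda)\big(2q+(1-\beta_2)\Lambda\big)},\qquad\epsilon_0=\frac{\nu^2}2+\nu\sqrt{2\ln(1/\delta_0)}.$$

*Then DP-AdamUP is $\big(\epsilon+\epsilon_0,\ e^{\epsilon_0}\delta+2e^{\epsilon}\delta_0\big)$-DP.*

If $qT\ge\Lambda$ and $q\ge(1-\beta_2)\Lambda$, then $\nu\le6\kappa\cdot q\sqrt T/\sigma$, and $q\sqrt T/\sigma$ is the usual scale of the amplified privacy parameter. To see the natural size of $\kappa$, note that sampling noise contributes about $x_i^2/B$ to $v_i$. Entries for which this is comparable to $\gamma$ have size $\sqrt{B\gamma}$, which corresponds to $\kappa=B^{-1/2}$.

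## 5 Other Secret Preconditioners

**Matrix preconditioners.** Theorem 1 does not depend on the preconditioner being diagonal.

**Theorem 4.** *Let $g_t\in\mathbb R^{p\times n}$. Define $m_t$ as in (1), and let $v_0=0$ and*

$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_tg_t^\top,\qquad A_t(g)=(v_t+\gamma I)^{-1/2}m_t .$$

*Then $\gamma\sum_t\|A_t(g)-A_t(g')\|_F^2\le\sum_t\|g_t-g_t'\|_F^2$. Theorem 2 therefore holds for any optimizer that applies this map to each block of a partition of the parameters.*

The case $n=1$ is full-matrix Adam, $p=1$ is blockwise Adam, and the general case is one-sided Shampoo with momentum. A full $d\times d$ preconditioner, computed without noise from the private gradients, thus costs no additional privacy.

**Clipping in the secret geometry.** Ganesh, McMahan and Thakurta (2025) obtained their best results by preconditioning *before* clipping, using a privatized preconditioner. This too can be done without noise in the preconditioner, if it is built from per-example squares.

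Fix $K>0$. Define $\operatorname{clip}(u)_i=\operatorname{sign}(u_i)\min(\alpha|u_i|,K)$, where $\alpha$ is the largest number in $(0,1]$ for which the result has norm at most $C$. Start from a public $v_0>0$. Given the raw gradients $x_n$ of batch $t$, compute

$$y_n=\operatorname{clip}\Big(\frac{x_n}{\sqrt{v_{t-1}}}\Big),\quad\tilde\Delta_t=\frac1B\sum_ny_n+z_t,\quad v_t=v_{t-1}\exp\Big((1-\beta_2)\Big(\frac1B\sum_ny_n^2-1\Big)\Big),\tag{3}$$

where $z_t\sim\mathcal N(0,\Phi I)$. The parameters may be updated by any function of the released $\tilde\Delta$'s.

When nothing is clipped, the last recursion agrees to first order in $1-\beta_2$ with a moving average of $\frac1B\sum_nx_n^2$. It has no stability constant. Multiplying coordinate $i$ of every gradient by $c_i>0$, and $v_{0,i}$ by $c_i^2$, leaves all updates unchanged.

**Theorem 5.** *Under the hypotheses of Theorem 2, suppose each batch has at most $B$ records and $(1-\beta_2)K^2\le1$. Then (3) is $\mu$-GDP with*

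$$\mu=\frac{\sqrt k}{\sigma}\Big(1+\frac K2\sqrt{k(1-\beta_2)}\Big).$$

*For $k=1$, one may take $\mu=\sigma^{-1}\sqrt{1+(1-\beta_2)K^2/4}$.*

For a single pass with $K=10$ and $\beta_2=0.999$, the privacy parameter exceeds that of DP-SGD by less than $1.3\%$, in every dimension.

**Comparisons to previous work.** The private adaptive optimizers we know of build their preconditioners from privatized or public information. They include DP-AdamBC, the variants surveyed by Ganesh et al., and DP-MacAdam (Tasnim, Sankar and Kosut 2026). Kalinin, Upadhyay and Lampert (2025) release second moments at no extra privacy cost under replacement adjacency, but those moments are noisy and fall under Proposition 1. For Muon, Kim and Fan (2026) reduce the bias caused by fresh noise to any fixed order in the noise scale. The updates of Algorithm 1 and Theorem 4 have no such bias at any noise level.

Several ideas used here have precedents. Le Ny and Pappas (2014) calibrate output noise to the incremental gain of a dynamical system. DiceSGD (Zhang et al. 2024) keeps a noise-free error-feedback state, at the price of more noise than DP-SGD. Brown et al. (2021) exploit a covariance matrix without releasing it. The closest result to Theorem 1 is due to Dereich and Jentzen (2024, §3), who bound a single Adam update in a weighted norm on its history. To our knowledge, the sharp Euclidean bound for the whole sequence, its matrix version, and their privacy consequences are new.

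## A Proof of Theorem 1

Throughout the appendices, $a=1-\beta_1$ and $b=1-\beta_2$. Gradient sequences and perturbations are extended by zero to all integer times. For a bounded sequence $f$ and $i\in\{1,2\}$, write

$$M_i[f]_t=(1-\beta_i)\sum_{j\ge0}\beta_i^jf_{t-j}.$$

For $j\ge1$, put $\pi_j=(\beta_2-\beta_1)\beta_1^{j-1}\ge0$, with $0^0=1$. Since $1-\sum_j\pi_jx^j=\frac{1-\beta_2x}{1-\beta_1x}$, comparing generating functions gives

$$\frac ba\,M_1[f]_t=M_2[f]_t-\sum_{j\ge1}\pi_jM_2[f]_{t-j},\qquad\sum_{j\ge1}\pi_j=1-\frac ba.\tag{4}$$

*Proof.* Coordinates decouple, so take $d=1$. The map $A$ is smooth, and it suffices to bound its derivative at an arbitrary $g$ in an arbitrary direction $e$. Denote this derivative by a dot, and put $V_t=v_t+\gamma$. Then

$$\sqrt{V_t}\,\dot A_t=M_1[e]_t-\rho_tM_1[g]_t,\qquad\rho_t=\frac{\dot V_t}{2V_t}=\frac{M_2[ge]_t}{V_t}.$$

For every integer $s$, let $\ell_s(\rho)=(e_s-\rho g_s)^2+\gamma\rho^2$. The quadratic

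$$L_t(\rho)=M_2[\ell(\rho)]_t=M_2[e^2]_t-2\rho M_2[ge]_t+\rho^2V_t$$

is minimized at $\rho_t$. Its minimum satisfies $0\le L_t^*\le L_t(0)=M_2[e^2]_t$. Hence $\sum_{t\in\mathbb Z}L_t^*\le\|e\|^2$.

Apply Jensen's inequality, then (4) with $\rho_t$ held fixed, and then $L_{t-j}(\rho_t)\ge L^*_{t-j}$:

$$V_t\dot A_t^2\le M_1[\ell(\rho_t)]_t=\frac ab\Big(L_t(\rho_t)-\sum_j\pi_jL_{t-j}(\rho_t)\Big)\le\frac ab\Big(L_t^*-\sum_j\pi_jL_{t-j}^*\Big).$$

The last step is a discounted form of the be-the-leader argument (Kalai and Vempala 2005). Summing over $t\in\mathbb Z$ and using $1-\sum_j\pi_j=b/a$, we get

$$\gamma\|\dot A\|^2\le\sum_tV_t\dot A_t^2\le\sum_tL_t^*\le\|e\|^2.$$

Integrating along the segment from $g'$ to $g$ proves the inequality.

For $V_t=v_t/(1-\beta_2^t)+\gamma$, set $\ell_s=0$ for $s\le0$. For $t\ge1$, the minimizer of $L_t$ is then $M_2[ge]_t/(v_t+(1-\beta_2^t)\gamma)$, which again equals $\dot V_t/(2V_t)$. The same argument applies, with sums over $t\ge1$. ∎

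## B Proof of Theorem 2

We need a known fact about adaptive Gaussian mechanisms (compare Smith and Thakurta 2022).

**Lemma 1.** *Let $P$ and $Q$ be the laws of the processes $o_t=f_t(o_{<t})+\zeta_t$ and $o_t=f'_t(o_{<t})+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,s^2I)$. If $\sum_t\|f_t(o_{<t})-f_t'(o_{<t})\|_2^2\le\mu^2s^2$ for every $o$, then $P$ and $Q$ are $\mu$-close.*

*Proof.* Take $s=1$ and put $h_t=f_t-f'_t$. Append a scalar Gaussian observation with mean $0$ under $Q$ and mean $(\mu^2-\sum_t\|h_t\|_2^2)^{1/2}$ under $P$. This can only make testing easier, and the squared shifts now sum to exactly $\mu^2$.

The log-likelihood ratio is $S-\mu^2/2$, where $S=\sum_t\langle h_t,o_t-f'_t\rangle$. Successive conditioning gives $\mathbb E_Q\exp(\lambda S-\lambda^2\mu^2/2)=1$ for all real $\lambda$, so $S\sim\mathcal N(0,\mu^2)$ under $Q$. The likelihood ratio thus has the same law as for $\mathcal N(\mu,1)$ against $\mathcal N(0,1)$. The Neyman–Pearson lemma finishes the proof. ∎

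*Proof of Theorem 2.* Reveal the batches to the adversary and condition on them. Fix a transcript $o=(\tilde\Delta_t)_t$. It determines all iterates, and hence gradient sequences $\bar g(o)$ and $\bar g'(o)$ for the two neighboring datasets. Their $t$-th entries depend only on $o_{<t}$.

The iterates are the same for both datasets, so the two sequences differ in at most $k$ steps, by at most $C/B$ in each. Theorem 1 gives

$$\|A(\bar g(o))-A(\bar g'(o))\|^2\le\frac{kC^2}{B^2\gamma}=\frac k{\sigma^2}\cdot\frac\Phi\gamma.$$

Apply Lemma 1 with $s^2=\Phi/\gamma$. ∎

## C Lower Bounds

*Proof of Proposition 1.* We use the classical fact that estimable functions of a Gaussian mean are analytic (see Stefanski 1989). Average out any randomness in $F$. After an affine change of variables, $z$ is standard Gaussian and $p(0)=0$. Since $F(z)$ is square integrable,

$$\Psi(u)=\mathbb E\big[F_1(z)\exp(u^\top z-u^\top u/2)\big]$$

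is entire. For real $u$ it equals $\mathbb EF_1(u+z)$.

Let $g(x)$ have the value $x$ in coordinate 1 at time $t$, and zeros elsewhere. Then $h(x)=\Psi(p(g(x)))$ is entire. Unbiasedness would give $h(x)^2(\gamma+bx^2)=a^2x^2$ for small real $x$, and hence for all complex $x$. This fails at $x=i\sqrt{\gamma/b}$. ∎

The next lemma combines Pinsker's inequality with the mutual-information bound of Bun and Steinke (2016). For related lower bounds on unbiased mean estimation, see Nikolov and Tang (2023).

**Lemma 2.** *Let $\xi$ be uniform on $\{\pm1\}^d$, and let each dataset $D_\xi$ have at most $k$ nonzero records. Let $Y$ be the output of a $\mu$-GDP algorithm on $D_\xi$, and let $r_i=\mathbb E[\xi_i\mid Y]$. Then $\sum_i\mathbb Er_i^2\le k^2\mu^2$.*

*Proof.* Each output law has KL divergence at most $k^2\mu^2/2$ from the output law on the all-zero dataset. So $I(\xi;Y)\le k^2\mu^2/2$. Independence gives $\sum_iI(\xi_i;Y)\le I(\xi;Y)$, and Pinsker's inequality gives $I(\xi_i;Y)\ge\mathbb Er_i^2/2$. ∎

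*Proof of Proposition 2.* The two possible values of $x_i^2$ have ratio 9, so their success intervals are disjoint. Success in coordinate $i$ therefore has probability at most that of the best guess of $\xi_i$, which is $(1+\mathbb E|r_i|)/2$. Average over $i$, and apply Cauchy–Schwarz and Lemma 2 with $k=N$. ∎

*Proof of Proposition 4.* Give one record the gradient $C\xi/\sqrt d$ and all others zero. Put $h=C/(N\sqrt d)$. Then $\mathbb E[Y\mid\xi]=S\xi$, where

$$S=\sum_{t=1}^T\frac{(1-\beta_1^t)h}{\sqrt{(1-\beta_2^t)h^2+\gamma}}\ge\frac{(T-1/a)h}{\sqrt{h^2+\gamma}}.$$

Let $\mathcal V$ be the average of $\operatorname{Var}(Y_i\mid\xi)$ over $i$ and $\xi$, which we may assume finite. Cauchy–Schwarz and Lemma 2 with $k=1$ give

$$dS=\sum_i\mathbb E[r_iY_i]\le\mu\sqrt{d(S^2+\mathcal V)}.$$

Hence $\mathcal V\ge S^2(d/\mu^2-1)\ge(1-o(1))\,T^2C^2/(N^2\mu^2\gamma)$. Finally, $T^2C^2/(N^2\mu^2)=T\Phi$. ∎

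## D Proof of Proposition 3

Write $\theta_t-\theta_t^*=r_t-w_t$, with $w_t=\eta\gamma^{-1/2}\sum_{j\le t}z_j$. For $t\le T$, the covariance of $w_t$ is at most $s^2I$, where $s=\tau C/(N\mu)$.

The vector $r_t$ is $\eta$ times a sum of $t$ differences of Adam updates. Cauchy–Schwarz and Theorem 1 give

$$\|r_t\|_2^2\le\frac{\eta^2T}{\gamma}\sum_{j<t}\|H(r_j-w_j)\|_2^2.$$

Taking expectations,

$$\mathbb E\|r_t\|_2^2\le2\tau^2s^2\|H\|_F^2+\frac{2\tau^2\|H\|_{\rm op}^2}{T}\sum_{j<t}\mathbb E\|r_j\|_2^2.$$

The discrete Grönwall inequality yields $\mathbb E\|r_T\|_2^2\le2\tau^2s^2\|H\|_F^2e^{2\tau^2\|H\|_{\rm op}^2}$. Combine this with $\mathbb E\langle u,w_T\rangle^2=s^2$ by the triangle inequality in $L^2$. ∎

## E Poisson Sampling

We first bound Adam's deviation from its linearization. Let $J(g)$ be the Jacobian of $A$.

**Lemma 3.** *Let $d=1$, $s_t=M_2[e^2]_t$ and $\bar s=\max_{t\le T}s_t$. Then*

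$$\|A(g+e)-A(g)-J(g)e\|\le2\sqrt{\bar s}\,\|e\|/\gamma.$$

*Proof.* We first show that, for every gradient sequence and every $r$,

$$b\sum_{t\ge r}\beta_2^{t-r}\,\frac{m_t^2}{V_t^2}\le\frac2\gamma.\tag{5}$$

Put $W_t=\frac ba\gamma+\sum_j\pi_jV_{t-j}$ and $\phi_t=1/\gamma-1/V_t\in[0,1/\gamma]$. By Jensen's inequality and (4), $\frac bam_t^2\le\frac baM_1[g^2]_t=V_t-W_t$. Since $W_t\le V_t$ and $1/x$ is convex,

$$\frac ba\frac{m_t^2}{V_t^2}\le\frac1{W_t}-\frac1{V_t}\le\phi_t-\sum_j\pi_j\phi_{t-j}.$$

Multiply by $\beta_2^{t-r}$, sum over $t\ge r$, and drop the nonpositive terms with $t-j<r$. The right side is then at most

$$\Big(1-\sum_j\pi_j\beta_2^j\Big)\frac1{b\gamma}=\frac{1-\beta_2^2}{1-\beta_1\beta_2}\cdot\frac1{b\gamma}\le\frac2{a\gamma},$$

which proves (5).

Now differentiate $m_t=A_t\sqrt{V_t}$ twice in direction $e$, at any base point. Since $\ddot m_t=0$ and $\ddot V_t=2s_t$,

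$$\ddot A_t=-2\rho_t\dot A_t-A_t\big(s_t/V_t-\rho_t^2\big).$$

Cauchy–Schwarz gives $\rho_t^2\le s_t/V_t$. By Theorem 1, the first term has sequence norm at most $2\sqrt{\bar s}\|e\|/\gamma$. By (5), the squared norm of the second is at most

$$\sum_t\frac{m_t^2s_t^2}{V_t^3}\le\frac{\bar s}\gamma\sum_re_r^2\;b\sum_{t\ge r}\beta_2^{t-r}\frac{m_t^2}{V_t^2}\le\frac{2\bar s\|e\|^2}{\gamma^2}.$$

Taylor's formula now gives the lemma with constant $(2+\sqrt2)/2\le2$. ∎

*Proof of Theorem 3.* The hypothesis on DP-SGD, applied to one record with constant gradient $C$, shows that

$$P_0=\big((1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)\big)^{\otimes T}\quad\text{and}\quad Q_0=\mathcal N(0,\sigma^2)^{\otimes T}$$

are $(\epsilon,\delta)$-indistinguishable.

Condition on the participation of all records other than the differing one. Let $\chi_t\in\{0,1\}$ indicate whether that record participates at step $t$. Rescale the updates by $c=B\sqrt\gamma/C$, so that their noise is $\mathcal N(0,\sigma^2I)$.

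A transcript $o$ determines the gradient sequence $g$ without the record, and the record's clipped gradients $x_t$. Put $e_t=\chi_tx_t/B$. Let $Q$, $\tilde P$ and $P$ be the transcript laws whose conditional means at step $t$ are, respectively,

$$cA_t(g),\qquad cA_t(g)+c\,(J(g)e)_t,\qquad cA_t(g+e).$$

We must compare $P$ with $Q$.

*Step 1: the linearized process is no less private than DP-SGD.* Write $cJ(g)e=U\chi$, where $U=U(o)$ is a $dT\times T$ matrix. Theorem 1 gives $\|U\|_{\rm op}\le1$. The block row $U_t$ depends only on $o_{<t}$.

Let $U'$ be the lower-triangular Cholesky factor of $I-UU^\top$, with a zero column at each zero pivot. Then $[U\ \ U']$ has orthonormal rows, and $U'_t$ also depends only on $o_{<t}$. Consider a simulator that receives $y\in\mathbb R^T$, draws $\zeta'\sim\mathcal N(0,I_{dT})$, and successively outputs

$$o_t=cA_t(g)+U_ty+\sigma U'_t\zeta'.$$

Suppose $y=\chi+\sigma\zeta$, with $\zeta$ standard Gaussian. The noise at step $t$ is then $\sigma(U_t\zeta+U'_t\zeta')$. Given $\chi$, this projects a Gaussian vector onto orthonormal directions that are determined by the earlier projections and orthogonal to all earlier directions. By rotational invariance it is $\mathcal N(0,\sigma^2I)$ given the past (compare Denisov et al. 2022).

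The simulator therefore maps $P_0$ to $\tilde P$ and, taking $\chi=0$, maps $Q_0$ to $Q$. So $\tilde P$ and $Q$ are $(\epsilon,\delta)$-indistinguishable.

*Step 2: the remainder is small.* For weights $w_t\in[0,1]$, we have $\mathbb E\exp(\sum_tw_t\chi_t)\le\exp(2q\sum_tw_t)$. Apply Markov's inequality and a union bound over $T+1$ events. Except with probability $\delta_0$,

$$\sum_t\chi_t\le2qT+\Lambda,\qquad\max_{t\le T}M_2[\chi]_t\le2q+b\Lambda.$$

Fix such a $\chi$. For every transcript, each coordinate has $\bar s\le\kappa^2\gamma(2q+b\Lambda)$, and $\|e\|^2\le(2qT+\Lambda)C^2/B^2$. Squaring Lemma 3 and summing over coordinates gives

$$c\,\|A(g+e)-A(g)-J(g)e\|\le\nu\sigma.$$

By Lemma 1, $P$ and $\tilde P$ are $\nu$-close given $\chi$. The Gaussian tail bound makes them $(\epsilon_0,\delta_0)$-indistinguishable given $\chi$, and so $(\epsilon_0,2\delta_0)$-indistinguishable after averaging over $\chi$.

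*Step 3: combination.* For every event $E$,

$$P(E)\le e^{\epsilon+\epsilon_0}Q(E)+e^{\epsilon_0}\delta+2\delta_0,\qquad Q(E)\le e^{\epsilon+\epsilon_0}P(E)+2e^\epsilon\delta_0+\delta.$$

Averaging over the other records' participation completes the proof. ∎

*Proof of Proposition 5.* Take $q=\gamma=n^{-4}$, $T=n^6$, $a=b=n^{-5}$ and $B=C=n^4$, and let $n\to\infty$. Let $n^8$ records have constant gradient $\sqrt q$. One further record has gradient $\iota C$, with $\iota\in\{0,1\}$.

The variables $y_t=\bar g_t/\sqrt q=S_t/B+\iota\chi_t/\sqrt q$ are i.i.d., where $S_t\sim\operatorname{Bin}(n^8,q)$. They satisfy $\mathbb Ey_t\to1$, $\mathbb Ey_t^2\to1+\iota$ and $\mathbb Ey_t^4=O(1/q)$. The moving averages of $y_t$ and $y_t^2$ thus have variance $O(b/q)\to0$. For $t\ge T/2$, we also have $\beta_2^t\le e^{-n/2}$.

Since $|A_t|\le1$ when $\beta_1=\beta_2$, it follows that $A_t\to(2+\iota)^{-1/2}$ in $L^1$, uniformly over $T/2\le t\le T$. The average of the added noise over these steps has variance $O(\sigma^2/(qT))\to0$. The average update therefore reveals $\iota$ with probability tending to one.

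DP-SGD's two transcripts are obtained from $P_0$ and $Q_0$ by a common randomized map. Their chi-squared divergence is therefore at most $(1+q^2(e^{1/\sigma^2}-1))^T-1$, which tends to $0$. ∎

## F Proof of Theorem 4

Let $R_t=(v_t+\gamma I)^{1/2}$. Differentiate in a direction $e$, and put $D_t=\dot R_t$. This matrix is symmetric, vanishes for $t\le0$, and satisfies

$$R_tD_t+D_tR_t=M_2[eg^\top+ge^\top]_t.\tag{6}$$

Fix $t$. Put $P=R_t^{-1}$, $\Gamma=D_tP$ and $\|X\|_P^2=\operatorname{tr}(X^\top PX)$. Define

$$\ell_s=\|e_s-\Gamma g_s\|_P^2+\gamma\|\Gamma\|_P^2.$$

Differentiating $m_t=R_tA_t$ gives $R_t\dot A_t=M_1[e-\Gamma g]_t$. By $R_t\succeq\sqrt\gamma I$ and Jensen's inequality,

$$\sqrt\gamma\,\|\dot A_t\|_F^2\le\|R_t\dot A_t\|_P^2\le M_1[\ell]_t.$$

The matrix $P\Gamma=PD_tP$ is symmetric. Hence (6) gives $\operatorname{tr}(P\Gamma M_2[ge^\top]_r)=\operatorname{tr}(P\Gamma R_rD_r)$ for every $r$. Expanding $\ell$ and completing the square,

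$$M_2\big[\ell-\|e\|_P^2\big]_r=\|D_r-\Gamma R_r\|_P^2-\|D_r\|_P^2,$$

where $\|e\|_P^2$ denotes the sequence $(\|e_s\|_P^2)_s$. The first term on the right is nonnegative, and vanishes at $r=t$. So (4) yields

$$M_1[\ell]_t\le M_1\big[\|e\|_P^2\big]_t+\frac ab\Big(\sum_j\pi_j\|D_{t-j}\|_P^2-\|D_t\|_P^2\Big).\tag{7}$$

We claim that the terms in parentheses have a nonpositive sum over $t=1,\dots,T$. If $\beta_1=\beta_2$, every $\pi_j$ is zero and this is immediate. Otherwise, put $w_r=\operatorname{tr}(D_rR_r^{-1}D_r)\ge0$. We have $R_t^2\succeq\beta_2^jR_{t-j}^2$. Operator monotonicity of the square root gives $R_t^{-1}\preceq\beta_2^{-j/2}R_{t-j}^{-1}$, so $\|D_{t-j}\|_P^2\le\beta_2^{-j/2}w_{t-j}$. The claim follows because $\|D_t\|_P^2=w_t$ and

$$\sum_j\pi_j\beta_2^{-j/2}=\frac{\beta_2-\beta_1}{\sqrt{\beta_2}-\beta_1}\le1.$$

Sum (7) over $t$ and use $P\preceq\gamma^{-1/2}I$. This gives $\gamma\sum_t\|\dot A_t\|_F^2\le\sum_t\|e_t\|_F^2$, and integration along a segment proves the inequality. The inequality adds over blocks, so Appendix B applies unchanged. ∎

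## G Proof of Theorem 5

**Lemma 4.** *Let $y=\operatorname{clip}(x/\sqrt v)$ and $y'=\operatorname{clip}(x/\sqrt{v'})$. Then*

$$\langle\log v'-\log v,\ y^2-y'^2\rangle\ge4\|y-y'\|_2^2.$$

*Proof.* Discard the coordinates with $x_i=0$, and put $p=y^2$. By the definition of clip,

$$\log p_i=\log x_i^2-\log v_i-\lambda-\lambda_i,$$

where $\lambda=-2\log\alpha\ge0$ and $\lambda_i\ge0$. Moreover, $\lambda>0$ forces $\sum_ip_i=C^2$, and $\lambda_i>0$ forces $p_i=K^2$. The same holds with primes. Hence $(\lambda-\lambda')\sum_i(p_i-p_i')\ge0$ and $(\lambda_i-\lambda_i')(p_i-p_i')\ge0$.

The inner product is therefore at least $\sum_i(\log p_i-\log p_i')(p_i-p_i')$. By Cauchy–Schwarz applied to $\int_{p_i'}^{p_i}u^{-1/2}du$, each summand is at least $4(\sqrt{p_i}-\sqrt{p_i'})^2$. Since $y_i$ and $y_i'$ have the same sign, this equals $4(y_i-y_i')^2$. ∎

*Proof of Theorem 5.* Fix the batches and a transcript, as in Appendix B. Primes refer to the dataset in which the differing record is zero. The other records have the same raw gradients in both runs. With sums taken over those records in batch $t$, put

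$$h_t=\log v_t'-\log v_t,\qquad u_t=\frac1B\sum_n(y_n^2-y_n'^2),\qquad E_t=\frac1B\sum_n\|y_n-y_n'\|_2^2.$$

Lemma 4 gives $\langle h_{t-1},u_t\rangle\ge4E_t$. There are at most $B$ summands and all entries of $y_n,y_n'$ are bounded by $K$, so $\|u_t\|_2^2\le4K^2E_t$. Since $bK^2\le1$,

$$\|h_{t-1}-bu_t\|_2^2\le\|h_{t-1}\|_2^2-4bE_t.\tag{8}$$

Let $y_t^*$ be the differing record's clipped vector at step $t$, or zero if it does not participate. Then $h_0=0$ and $h_t=h_{t-1}-bu_t-b(y_t^*)^2/B$. The last term has norm at most $c=bKC/B$, and is nonzero at most $k$ times.

By (8), the norm of $h$ is at most $(j-1)c$ just before the $j$-th such term is subtracted. That term therefore increases the squared norm by at most $(2j-1)c^2$. Telescoping gives $4b\sum_tE_t\le k^2c^2$.

The conditional means of the two releases differ by

$$\frac{y_t^*}B+\frac1B\sum_n(y_n-y_n').$$

The first term has sequence norm at most $\sqrt k\,C/B$. The second has sequence norm at most $(\sum_tE_t)^{1/2}\le kK\sqrt b\,C/(2B)$. The triangle inequality and Lemma 1 give the general bound. For $k=1$, the second term vanishes up to and including the step in which the record participates, so the squared norms add. ∎

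## H Limitations

These results concern privacy and fidelity to Adam. We ran no experiments and do not claim better test accuracy. Unbiasedness is relative to clipped gradients, so clipping bias remains. The bound in Proposition 3 grows quickly with training time when $H\ne0$.

DP-AdamUP adds the same noise to every coordinate, without smoothing it by momentum. Where $v_t\gg\gamma$, it shrinks the signal but not the noise. Proposition 4 shows that the accumulated noise is unavoidable in the worst case for exactly unbiased methods, but biased methods may do better. Variant (3) removes the dependence on $\gamma$, at the cost of using per-example second moments.

We prove amplification by sampling only for the coordinatewise map (1), under an entrywise cap, and the overhead can be substantial for small batches. Correlated noise is not covered. Finally, the moments must be protected like the training data: none of our guarantees applies to a published checkpoint that contains optimizer state.
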